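# Homeomorphism Type and Stability of Solution Sets in Contractive Variational Relation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational relation problems whose solutions are the fixed points of a set-valued contraction with closed convex values on a closed convex subset of a Banach space. For every contraction constant $k<1$, the solution set is homeomorphic to $\ell_2$ if the domain is separable and no value is locally compact, and to the Hilbert cube if all values are compact and infinite-dimensional. In both cases it is therefore homeomorphic to the values. Its covering dimension is at least the dimension of the value at any solution, and equals the largest such dimension when the values have bounded dimension. Within each of the two infinite-dimensional classes, uniformly small perturbations of the contraction move the solution set by small homeomorphisms.

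**Key Words:** Variational relations, set-valued contractions, fixed point sets, Hilbert cube, covering dimension, stability.

Mathematics subject classification: 49J53, 47H10, 57N20

# 1 Introduction

Let $A$ be a nonempty closed convex subset of a real Banach space $X$, let $B$ and $Y$ be nonempty sets, and let $S_1:A\rightrightarrows A$, $S_2:A\rightrightarrows B$ and $T:A\times B\rightrightarrows Y$ have nonempty values. Given a relation $R$ on $A\times B\times Y$, Luc's variational relation problem [16] reads:

(VR) Find $\bar a\in S_1(\bar a)$ such that $R(\bar a,b,y)$ holds for all $b\in S_2(\bar a)$ and $y\in T(\bar a,b)$.

Freezing the constraints at $x\in A$ gives the set
$$M(x)=\{a\in S_1(x): R(a,b,y)\text{ holds for all }b\in S_2(x),\ y\in T(x,b)\}.$$
The solution set $\Sigma$ of (VR) is the fixed point set of $M$. We call (VR) *contractive* if $M$ has nonempty closed convex values and is Lipschitz, with a constant $k<1$, for the Hausdorff distance. Every convex-valued contraction occurs in this way, since $M=S_1$ when $R$ always holds.

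Khanh and Luc [14] asked what $\Sigma$ looks like and how it moves with the data. Their Proposition 3.1 asserts that there is at most one solution when $S_1$ is a contraction. This is incorrect: if $S_1\equiv[0,1]$ and $R$ always holds, then $\Sigma=[0,1]$. The example suggests what should replace the uniqueness half of Banach's principle, namely that *the solution set is a copy of a value of $M$*. We prove the following for contractive problems, with any $k<1$.

- If $A$ is separable and $M(z)$ is not locally compact for any $z\in\Sigma$, then $\Sigma$ is homeomorphic to $\ell_2$. If all values are compact and $M(z)$ is infinite-dimensional for every $z\in\Sigma$, then $\Sigma$ is homeomorphic to the Hilbert cube $Q$ (Theorem 3.3).
- Always $\dim\Sigma\ge\dim M(z)$ for $z\in\Sigma$. If $\dim M(x)$ is bounded on $A$, then $\dim\Sigma=\max_{z\in\Sigma}\dim M(z)$ (Theorem 3.4).
- If the values are affine subspaces of a finite dimension $n\ge n(k)$, then $\Sigma$ is homeomorphic to $\mathbb R^n$ (Theorem 3.5).
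- Suppose that two problems are of the $\ell_2$ type above and that their maps $M$ are uniformly within $\omega$. Then for every $c>\omega/(1-k)$ some homeomorphism between their solution sets moves no point by more than $c$ (Theorem 4.1). A qualitative version holds for the Hilbert cube type (Theorem 4.2).

The homeomorphism type for general finite-dimensional values remains open.

Existence of fixed points goes back to Nadler [17]. The closest earlier result is Ricceri's theorem [20] that the fixed point set of a convex-valued contraction is an absolute retract. It was extended to other classes of values in [2, 8], but it does not distinguish a point from a Hilbert space. Lower bounds on the dimension were obtained under compactness assumptions in [6, 18, 22], and compactness and uniqueness were examined in [23]. For constant $M$, Theorem 3.3 reduces to the theorems of Keller and of Dobrowolski and Toruńczyk on convex sets [1, 5]. As for stability, [14] and its successors, such as [11], establish semicontinuity, while Lim [15] bounds the Hausdorff distance between the fixed point sets by $\omega/(1-k)$. To our knowledge, neither the homeomorphism type nor a realization of Lim's bound by homeomorphisms was known.

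The main difficulty is that cutting or parametrizing the values of $M$ can raise the Lipschitz constant above $1$. We avoid both operations. A continuation argument shows that two contractions which agree on a set have fixed point sets that are alike relative to that set. In an ultrapower, local reflexivity supplies a second contraction for which many translations are available, and this lets us push solutions off compact sets. For compact values, the same argument is repeated over successive scales. Toruńczyk's characterizations [26, 27] then identify $\Sigma$.

Section 2 develops these tools. Section 3 determines the topology of $\Sigma$, and Section 4 treats perturbations. Section 5 gives conditions on the data of variational inclusions and quasi-equilibrium problems under which the results apply.

We use the following notation.

- $\mathbb B(x,t)$ is a closed ball, $h$ is the Hausdorff distance, $d(x,\emptyset)=\infty$ and $I=[0,1]$. Single-valued maps are continuous. AR and ANR stand for absolute retract and absolute neighborhood retract.
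- A *$k$-contraction* is a $k$-Lipschitz map $F:A\rightrightarrows A$ with nonempty closed convex values. Its fixed point set is $Z_F$, and $\delta_F(x)=d(x,F(x))$. The function $\delta_F$ is $2$-Lipschitz.
- $\kappa=2/(1-k)$, $q=1+2\kappa$ and $k'=(1+k)/2$.

# 2 Fixed points of set-valued contractions

In this section $F$ is a $k$-contraction, and we omit the subscript $F$ when possible. The first lemma is the known parametric form of Nadler's iteration [20, 21].

**Lemma 2.1** *Let $D$ be a metric space and let $F_s$, $s\in D$, be $k$-contractions on $A$ such that $d(y,F_s(x))$ is continuous in $s$ for all $x,y$. For every $c>1/(1-k)$ there is a map $r:D\times A\to A$ with*
$$r(s,x)\in Z_{F_s},\qquad \|r(s,x)-x\|\le c\,\delta_{F_s}(x).$$

**Proof.** Choose $\sigma>1$ with $\sigma k<1$ and $\sigma/(1-\sigma k)\le c$. On the open set where $\delta_{F_s}(x)>0$, Michael's theorem gives a selection $f_s(x)$, continuous in $(s,x)$, of
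$$\operatorname{cl}\{y\in F_s(x):\|y-x\|<\sigma\delta_{F_s}(x)\}.$$
Setting $f_s(x)=x$ elsewhere preserves continuity. Since $\delta_{F_s}(f_s(x))\le\sigma k\,\delta_{F_s}(x)$, the iterates of $f_s$ converge locally uniformly to the required map. □

For a single $F$ and $c=\kappa$ we obtain a retraction $r=r_F:A\to Z$. Thus $Z$ is a complete AR, and
$$\|r(x)-z\|\le q\|x-z\|\qquad(x\in A,\ z\in Z).\tag{1}$$
Two $k$-contractions $F_0,F_1$ are joined by the $k$-contractions $F_t=\operatorname{cl}((1-t)F_0+tF_1)$. Convexity gives
$$h(F_t(x),F_s(x))\le|t-s|\,h(F_0(x),F_1(x)).\tag{2}$$
The next proof uses small steps along this path, as in the continuation method of [9].

**Lemma 2.2** *There is $C=C(k)\ge1$ with the following property. If $k$-contractions $F_0,F_1$ agree on a nonempty set $E\subseteq A$, then there are maps $\phi:Z_{F_0}\to Z_{F_1}$ and $\psi:Z_{F_1}\to Z_{F_0}$, and homotopies from $\psi\phi$ and $\phi\psi$ to the identities, such that $\phi$, $\psi$ and every stage of the homotopies are maps $f$ satisfying*
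$$C^{-1}d(x,E)\le d(f(x),E)\le C\,d(x,E),\qquad \|f(x)-x\|\le C\,d(x,E).$$

**Proof.** We have $h(F_0(x),F_1(x))\le2d(x,E)$. Fix an integer $N\ge4\kappa q$ and let $r_j$ be the retraction for $F_{j/N}$. If $x$ is fixed by $F_{j/N}$, then (2) gives $\|r_{j\pm1}(x)-x\|\le2\kappa\, d(x,E)/N$. By (1), the homotopy $r_j((1-t)x+t\,r_{j\pm1}(x))$ from the identity to $r_jr_{j\pm1}$ moves $x$ by at most $d(x,E)/2$.

Put $\phi=r_N\cdots r_1$ and $\psi=r_0\cdots r_{N-1}$. Use these homotopies to cancel the factors of $\psi\phi$ and $\phi\psi$, starting from the middle. Each resulting $f$ is a composite of at most $2N$ maps that move every point $x$ by at most $d(x,E)/2$. So $C=4^N$ works. □

We shall use Banach space ultraproducts [10]. Let $F_i$ be $k$-contractions on $A_i\subseteq X_i$, translated so that $0\in F_i(0)$. In an ultraproduct $\tilde X$ of the $X_i$, let $\tilde A$ consist of the classes of bounded families $x_i\in A_i$. Let $\tilde F(x)$ consist of the classes of bounded families $y_i\in F_i(x_i)$. Then $\tilde F$ is a $k$-contraction on the closed convex set $\tilde A$, and $\delta_{\tilde F}(x)=\lim\delta_{F_i}(x_i)$.

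A map $\gamma$ from a compact metric space into $\tilde A$ *descends* in the following sense. Approximate it uniformly by a finite sum $\sum_j\chi_j(s)y^j$, where $(\chi_j)$ is a Lipschitz partition of unity and $y^j\in\tilde A$. The maps $\gamma_i(s)=\sum_j\chi_j(s)y^j_i\in A_i$ have a common Lipschitz constant. Hence the ultralimits of $\delta_{F_i}(\gamma_i(s))$, and of the distances considered below, are uniform in $s$.

The next lemma is a convex version of the ultrapower form of local reflexivity [10].

**Lemma 2.3** *Let $(u_j)$ be a bounded sequence in $X$. There are an ultrapower $\tilde X$ of $X$ and a linear operator $P$ on $\tilde X$ such that*
$$\|P\|\le1,\qquad P|_X=\mathrm{id},\qquad P(\tilde A)\subseteq\tilde A.$$
*Moreover, there are vectors $v_m=(u_{j(i,m)})_i$, with $j(i,1)<j(i,2)<\cdots$ for every $i$, such that $Pv_1=Pv_2=\cdots$.*

**Proof.** Index by triples $i=(G,N,\varepsilon)$, where $G\subseteq X^{**}$ and $N\subseteq X^*$ are finite and $\varepsilon>0$. Direct them by increasing $G,N$ and decreasing $\varepsilon$, and take an ultrafilter refining the order filter. Let $A^{**}$ be the weak\* closure of $A$ in $X^{**}$.

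For $G'=\operatorname{span}G$ we have $\mathcal L(G',X)^{**}=\mathcal L(G',X^{**})$ isometrically [4]. Goldstine's theorem therefore gives a net of operators $T_\nu:G'\to X$ of norm at most $1$ with $T_\nu g\to g$ weak\*. For $g\in G\cap X$, the net $T_\nu g-g$ is weakly null. For $g\in G\cap A^{**}$, so is $T_\nu g-a^g_\nu$, where $a^g_\nu\in A$ tends weak\* to $g$; we may use one directed set for all these nets. Mazur's theorem in a finite power of $X$ yields a convex combination $T_i$ of the $T_\nu$ with
$$\|T_ig-g\|<\varepsilon\quad(g\in G\cap X),\qquad d(T_ig,A)<\varepsilon\quad(g\in G\cap A^{**}).$$
Put $T_ig=0$ for $g\notin G'$. Then $Jg=(T_ig)_i$ defines a linear operator $X^{**}\to\tilde X$ of norm at most $1$, which fixes $X$ and maps $A^{**}$ into $\tilde A$. Define $Px=J(w^*\text{-}\lim x_i)$.

Finally, let $\xi$ be a weak\* cluster point of $(u_j)$. Choose the $j(i,m)$ among the infinitely many $j$ with $|\langle u_j-\xi,x^*\rangle|<\varepsilon$ for all $x^*\in N$. Then $Pv_m=J\xi$ for every $m$. □

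We now come to the central step. Pushing along a separated sequence is also the idea in [5], where the linear structure makes translations available directly.

**Lemma 2.4** *There is $\eta=\eta(k)\in(0,1)$ with the following property. Let $z\in Z$ and $0<\beta\le\rho$, and suppose that $F(z)\cap\mathbb B(z,\rho)$ contains an infinite $\beta$-separated set. Let $D$ be a compact metric space, let $\alpha:D\to Z\cap\mathbb B(z,\eta\beta)$ and $\tau:D\to(0,\eta\beta]$ be maps, and let $E\subseteq A$ be compact. Then there is a map $\alpha':D\to Z$ with*
$$\|\alpha'(s)-\alpha(s)\|\le\tau(s),\qquad d(\alpha'(s),E)\ge\eta\beta\tau(s)/\rho .$$

**Proof.** Enlarge $E$ so that it contains $\alpha(D)$. Put
$$c=\frac1{2(C+1)(2\kappa+3)},\qquad \eta=\min\Big\{\frac1{24\kappa},\frac c{8C}\Big\},\qquad \varepsilon(s)=\frac{c\,\tau(s)}\rho .$$
Apply Lemma 2.3 to a $\beta$-separated sequence in $F(z)\cap\mathbb B(z,\rho)$. The vectors $v_m$ are $\beta$-separated and lie in $\tilde F(z)\cap\mathbb B(z,\rho)$. The map $G=\tilde F\circ P$ is a $k$-contraction on $\tilde A$ which agrees with $\tilde F$ on $E$.

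Consider the $k$-contractions $G_s=(1-\varepsilon(s))G+\varepsilon(s)v_1$. Since $\alpha(s)\in G(\alpha(s))$, we have $\delta_{G_s}(\alpha(s))\le2\rho\varepsilon(s)$. Lemma 2.1 gives a map $x:D\to\tilde A$ with
$$x(s)\in G_s(x(s)),\qquad \|x(s)-\alpha(s)\|\le2\kappa\rho\varepsilon(s)\le\eta\beta .$$
In particular $\|Px(s)-z\|\le2\eta\beta$.

The set $\{v_1+(e-x(s))/\varepsilon(s):e\in E,\ s\in D\}$ is compact, so some $v_m$ is at distance at least $\beta/3$ from it. Define $y=x+\varepsilon(v_m-v_1)$, omitting $s$ from now on. Then $d(y,E)\ge\beta\varepsilon/3$. Since $Py=Px$, we have $y\in(1-\varepsilon)G(y)+\varepsilon v_m\subseteq\tilde A$, and hence
$$\delta_G(y)\le\varepsilon\,d(v_m,\tilde F(Px))\le2\eta\beta\varepsilon .$$
The point $y_0=r_G(y)\in Z_G$ is thus within $\beta\varepsilon/12$ of $y$. Consequently
$$d(y_0,E)\ge\beta\varepsilon/4,\qquad d(y_0,E)\le\|y_0-\alpha\|\le(2\kappa+3)\rho\varepsilon .$$

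Apply Lemma 2.2 to $G$ and $\tilde F$. The map $y_1=\phi(y_0):D\to Z_{\tilde F}$ satisfies
$$\|y_1-\alpha\|\le\tau/2,\qquad d(y_1,E)\ge\beta\varepsilon/(4C)\ge2\eta\beta\tau/\rho .$$
By descent there is a map $\gamma:D\to A$ which satisfies these two inequalities, and $\delta_F(\gamma)=0$, up to an arbitrarily small uniform error. Since $\min\tau>0$, we can take $\alpha'=r_F\gamma$. □

Compact values contain no infinite separated sets, so we need a finite version. Call $z\in Z$ *$(m,\rho)$-wide* if $F(z)\cap\mathbb B(z,\rho)$ contains $m$ points at mutual distances at least $\rho/2$. By convexity, $z$ is then $(m,\rho')$-wide for every $0<\rho'\le\rho$. In the next lemma it is essential that $\theta$ does not depend on $N$.

**Lemma 2.5** *For each $n$ there is $\theta=\theta(k,n)\in(0,1)$ such that, for every $N$, some $m=m(k,n,N)$ has the following property. Suppose that all values of $\alpha:I^n\to Z$ are $(m,\rho)$-wide, and that $E\subseteq A$ has at most $N$ points in each ball $\mathbb B(\alpha(s),2\rho)$. Then there is $\alpha':I^n\to Z$ with*
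$$\|\alpha'(s)-\alpha(s)\|\le\rho,\qquad d(\alpha'(s),E)\ge\theta\rho .$$

**Proof.** Rescale so that $\rho=1$. Put $L=16q/\eta$ and, for $0\le j\le n+1$,
$$a_j=L^{j-n-2},\qquad b_j=L^{-j-n-2},\qquad c_j=L^{j-3n-5}.$$
Thus $b_j\le a_j\le1/L$ and $c_j\le b_j/L$. Define
$$U_j(z)=\{x\in A:\|x-z\|\le a_j,\ d(x,E)\ge b_j,\ \delta(x)\le c_j\},$$
and define $U_j'(z)$ likewise with $2a_j$ in place of $a_j$.

*Claim.* Given $j\le n$, $N$ and $\ell$, there is $m$, independent of $X,A,F,E$, with the following property. If $z$ is $(m,1)$-wide and $E$ has at most $N$ points in $\mathbb B(z,2)$, then every map $\partial I^j\to U'_j(z)$ that is $\ell$-Lipschitz on each face extends to an $m$-Lipschitz map $I^j\to U_{j+1}(z)$. For $j=0$ this means that $U_1(z)\ne\emptyset$.

Suppose not. For each $m=i$ take a counterexample $(X_i,A_i,F_i,E_i,\gamma_i)$. We may assume that $z=0$ and $E_i\subseteq\mathbb B(0,2)$. Form their ultraproduct over a free ultrafilter on $\mathbb N$. Then $\tilde E$ is finite, $\tilde F(0)\cap\mathbb B(0,1)$ contains an infinite $\frac12$-separated set, and $\gamma=(\gamma_i)$ maps $\partial I^j$ into the corresponding set $U_j'(0)$.

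Extend $\gamma$ over $I^j$ by coning to $0$, and compose with $r=r_{\tilde F}$. By (1), the resulting map $\alpha_0$ has norm at most $2qa_j\le\eta/2$. Apply Lemma 2.4 with $\beta=\frac12$, $\rho=1$ and $\tau=b_j/(4q)$. It gives $\alpha_1:I^j\to Z_{\tilde F}$ within $\tau$ of $\alpha_0$, with $d(\alpha_1,\tilde E)\ge2b_{j+1}$.

On $\partial I^j$, join $\gamma$ to $\alpha_0=r\gamma$ by segments. These have length at most $\kappa c_j\le b_j/4$, and $\delta\le qc_j$ along them. Continue to $\alpha_1$ along $r((1-t)\alpha_0+t\alpha_1)$, which stays within $b_j/4$ of $\alpha_0$. Placing this homotopy on a collar of $\partial I^j$, and $\alpha_1$ inside, gives an extension $\hat\gamma$ of $\gamma$ with
$$\|\hat\gamma\|\le a_{j+1}/2,\qquad d(\hat\gamma,\tilde E)\ge2b_{j+1},\qquad\delta(\hat\gamma)\le c_{j+1}/2 .$$
Let $\hat\gamma$ descend to uniformly Lipschitz maps $\hat\gamma_i$. For almost all $i$ they satisfy these inequalities up to a prescribed small error, and are as close as we wish to $\gamma_i$ on $\partial I^j$. Joining $\gamma_i$ to $\hat\gamma_i$ by segments on another collar gives extensions with values in $U_{j+1}(0)$ and a Lipschitz constant independent of $i$. This contradiction proves the claim.

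Now subdivide $I^n$ into equal cubes on which $\alpha$ oscillates by at most $a_0$. For each face $\Delta$ choose $z_\Delta\in\alpha(\Delta)$. If $\Delta'$ is a facet of $\Delta$, then $U_j(z_{\Delta'})\subseteq U_j'(z_\Delta)$. The claim thus constructs $\gamma:I^n\to A$ skeleton by skeleton, so that each $j$-face $\Delta$, identified with $I^j$, is mapped into $U_{j+1}(z_\Delta)$ with a Lipschitz constant $m_j$ depending only on $k,n,N$. Take $m=\max_jm_j$, $\alpha'=r\gamma$ and $\theta=b_{n+1}/2$. □

The next two lemmas prepare a pair of maps for repeated use of Lemma 2.5.

**Lemma 2.6** *Let $z\in Z$ and $\dim F(z)\ge m\ge1$. There is a neighborhood $V$ of $z$ in $Z$ with the following property. For every $\sigma>0$ there are a map $f:V\to Z$ moving points by at most $\sigma$ and a number $\rho\in(0,\sigma)$ such that each $y\in Z$ with $d(y,f(V))\le2\rho$ satisfies:*

(i) *$y$ is $(m,\rho)$-wide;*

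(ii) *if $\dim F(y)\le m$, then $\dim F(y)=m$ and $y$ is in the relative interior of $F(y)$.*

**Proof.** The set $F(z)$ contains $u+(X_0\cap\mathbb B(0,w))$ for some $u$, some $w>0$ and an $m$-dimensional subspace $X_0$. Put $c=1/(20(q+1))$ and $V=Z\cap\mathbb B(z,cw)$. For small $\varepsilon>0$ let $G=(1-\varepsilon)F+\varepsilon u$ and $w'=\varepsilon w$.

If $x\in V$, then $x'=r_G(x)$ is within $\kappa\varepsilon\|u-x\|$ of $x$, so we may assume that $\|x'-z\|\le2cw$. For $e\in X_0\cap\mathbb B(0,w')$ we have $x'+e\in(1-\varepsilon)F(x')+\varepsilon F(z)$, and hence $d(x'+e,F(x'))\le2cw'$. In particular $f(x)=r_F(x')$ is within $2\kappa cw'$ of $x'$. Thus $f$ tends uniformly to the identity as $\varepsilon\to0$.

Take $\rho=cw'/3$. Each $y$ in the statement is within $qcw'$ of some $x'$, so
$$d(y+e,F(y))\le w'/10\qquad(e\in X_0\cap\mathbb B(0,w')).\tag{3}$$
By Riesz's lemma, $X_0$ contains $m$ vectors of norm $w'$ at mutual distances at least $w'$. By (3), $y$ is $(m,9w'/8)$-wide. This proves (i).

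Suppose that (ii) fails, and let $X_1=\operatorname{span}(F(y)-y)$. If $\dim X_1<m$, put $X_2=X_1$. Otherwise take a norm-one functional $\ell$ on $X_1$ that is nonpositive on $F(y)-y$, extend it to $X$ with the same norm, and put $X_2=X_1\cap\ker\ell$. In this case (3) gives $|\ell(e)|\le w'/10$. In both cases (3) implies $d(e,X_2)<w'/2$ for all $e\in X_0\cap\mathbb B(0,w')$.

However, $\dim X_2<\dim X_0$. By the Krein–Krasnosel'skii–Milman lemma [13, Lemma IV.2.3], some nonzero $e\in X_0$ satisfies $d(e,X_2)=\|e\|$, a contradiction. □

**Lemma 2.7** *There is $p=p(k,n)$ such that every map $\alpha:I^n\to Z$ is a uniform limit of maps $I^n\to Z$ that are Hölder with exponent $1/p$.*

**Proof.** Give $I^n$ the maximum norm. Fix $\sigma>0$, and put $c=(1-k)/8$ and $\sigma_j=\sigma (k')^j$. Choose a Lipschitz map $\alpha_0:I^n\to A$ within $\sigma/2$ of $\alpha$, so that $\delta(\alpha_0)\le\sigma_0$.

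Suppose that $\alpha_j$ is $\ell_j$-Lipschitz, with $\ell_j\ge\sigma_j$, and that $\delta(\alpha_j)\le\sigma_j$. Take a cubical grid of mesh $t$ with $c\sigma_j/2\le\ell_jt\le c\sigma_j$. At each vertex $v$ choose $y_v\in F(\alpha_j(v))$ within $(1+c)\sigma_j$ of $\alpha_j(v)$. Let $\alpha_{j+1}$ be the multilinear interpolant of the $y_v$. By convexity,
$$\|\alpha_{j+1}(s)-\alpha_j(s)\|\le(1+2c)\sigma_j,\qquad d(\alpha_{j+1}(s),F(\alpha_j(s)))\le c\sigma_j .$$
Hence $\delta(\alpha_{j+1})\le(k+3c)\sigma_j\le\sigma_{j+1}$. Adjacent $y_v$ differ by at most $4\sigma_j$, so we can take $\ell_{j+1}=(8n/c)\ell_j$.

The limit of the $\alpha_j$ takes values in $Z$ and is within $2\sigma_j/(1-k')$ of $\alpha_j$. It is therefore Hölder, with an exponent depending only on $k'$ and $8n/c$. Finally, $\sigma$ was arbitrary. □

**Proposition 2.8** *For each $n$ there is $m(k,n)$ with the following property. If $O$ is open in $Z$ and $\dim F(z)\ge m(k,n)$ for all $z\in O$, then every map from a disjoint union of two $n$-cubes into $O$ is a uniform limit of embeddings into $O$.*

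**Proof.** With $\theta$ and $p$ as above, put $\zeta=\theta/7$, fix an integer $N>\zeta^{-np}$, and let $m=m(k,n,N)$. Take $z\in O$ and a neighborhood $V$ as in Lemma 2.6. We first show that any two maps $\alpha,\beta:I^n\to V$ can be approximated by maps into $Z$ with disjoint images.

Replace $\beta$ by a Hölder approximation from Lemma 2.7, and let $\mu$ be the image of Lebesgue measure under $\beta$. For some $c_0>0$,
$$\mu(\mathbb B(y,t))\ge c_0t^{np}\qquad(y\in\beta(I^n),\ 0<t\le1).\tag{4}$$
Take $f$ and $\rho$ from Lemma 2.6, and put $\alpha_0=f\alpha$ and $\rho_j=\zeta^j\rho$. We construct maps $\alpha_j:I^n\to Z$ such that
$$\|\alpha_{j+1}-\alpha_j\|\le\rho_j,\qquad \mu(\mathbb B(\alpha_j(s),3\rho_j))\le N^{-j}\quad(s\in I^n).\tag{5}$$
The second condition is trivial for $j=0$.

Given $\alpha_j$, call $y\in Z$ *heavy* if $\mu(\mathbb B(y,3\rho_{j+1}))>N^{-j-1}$. Let $E$ be a maximal set of heavy points at mutual distances greater than $6\rho_{j+1}$. The balls $\mathbb B(y,3\rho_{j+1})$, $y\in E$, are disjoint. Those centered in $\mathbb B(\alpha_j(s),2\rho_j)$ lie in $\mathbb B(\alpha_j(s),3\rho_j)$, so there are fewer than $N$ of them. Also, $\alpha_j$ is within $2\rho$ of $\alpha_0$, so its values are $(m,\rho_j)$-wide.

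Lemma 2.5 now gives $\alpha_{j+1}$ within $\rho_j$ of $\alpha_j$ and at distance at least $7\rho_{j+1}$ from $E$. By maximality of $E$, none of its values is heavy. This proves (5). Since $N\zeta^{np}>1$, (4) and (5) show that $\alpha_j(I^n)$ misses $\beta(I^n)$ for large $j$. The total displacement can be made arbitrarily small.

Now let $D$ be the union of the two cubes, and let $\Delta,\Delta'$ be disjoint closed dyadic subcubes. The maps $D\to O$ under which $\Delta$ and $\Delta'$ have disjoint images form an open set. This set is also dense. Indeed, given a map, subdivide $\Delta$ and $\Delta'$ so finely that any two pieces whose images meet are mapped into the interior of a single $V$. Separate these pairs one at a time, with changes small enough to preserve those inclusions and all separations already present. Each change extends to a small change on $D$ by Dugundji's theorem, a cutoff function and the retraction $r$. Baire's theorem completes the proof. □

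# 3 Topological properties of the solution set

From now on (VR) is contractive, so Section 2 applies with $F=M$ and $Z=\Sigma$. We begin with a correct form of the uniqueness statement; compare [23].

**Proposition 3.1** *For each $z\in\Sigma$, the sets $\Sigma\setminus\{z\}$ and $M(z)\setminus\{z\}$ are homotopy equivalent. In particular, $z$ is the only solution if and only if $M(z)=\{z\}$.*

**Proof.** Apply Lemma 2.2 with $E=\{z\}$ to $M$ and the constant map with value $M(z)$. □

**Lemma 3.2** *If all values of $M$ are compact, then $\Sigma$ is compact. If $\dim M(x)$ is bounded on $A$, then $\Sigma$ is finite-dimensional and its closed bounded subsets are compact.*

**Proof.** Let $\varepsilon=(1-k)/4$ and $a\in A$. Every point of $\Sigma\cap\mathbb B(a,t)$ is within $(k+\varepsilon)t$ of the set $M(a)\cap\mathbb B(a,2t)$, which is compact in both cases. Hence $\Sigma\cap\mathbb B(a,t)$ is covered by finitely many balls of radius $k't$ centered in $A$. Iteration shows that bounded subsets of $\Sigma$ are totally bounded.

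In the first case, $\Sigma$ lies in the ball of radius $\operatorname{diam}M(z)/(1-k)$ about any $z\in\Sigma$. In the second, the number of balls used at each step is bounded independently of $a$ and $t$. So $\Sigma$ has finite Hausdorff dimension, and hence finite covering dimension. □

We use Toruńczyk's theorems [26, 27] in the following form.

(T1) A compact AR is homeomorphic to $Q$ if, for every $n$, any two maps of $I^n$ into it can be uniformly approximated by maps with disjoint images.

(T2) A separable completely metrizable ANR $V$ is an $\ell_2$-manifold if, for every open cover $\mathcal V$ and all maps $\alpha_n:I^n\to V$, $n\ge1$, there are maps $\mathcal V$-close to them whose images form a discrete family in $V$. A contractible $\ell_2$-manifold is homeomorphic to $\ell_2$.

**Theorem 3.3** *Let (VR) be contractive, with any constant $k<1$.*

(i) *If $A$ is separable and $M(z)$ is not locally compact for any $z\in\Sigma$, then $\Sigma$ is homeomorphic to $\ell_2$.*

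(ii) *If all values of $M$ are compact and $M(z)$ is infinite-dimensional for every $z\in\Sigma$, then $\Sigma$ is homeomorphic to $Q$.*

*In both cases $\Sigma$ is homeomorphic to $M(z)$ for every $z\in\Sigma$.*

**Proof.** (i) Fix $z\in\Sigma$. By convexity, $M(z)\cap\mathbb B(z,1)$ is not compact. It therefore contains an infinite $\beta$-separated set for some $\beta\in(0,1]$. We verify (T2) for $V=\{x\in\Sigma:\|x-z\|<\eta\beta\}$.

Given an open cover $\mathcal V$ of $V$, choose a $1$-Lipschitz function $\tau:V\to(0,\eta\beta]$ such that each $\Sigma\cap\mathbb B(x,\tau(x))$ lies in a member of $\mathcal V$. Apply Lemma 2.4 successively to $\alpha_1,\alpha_2,\dots$, with the functions $\tau\circ\alpha_n$, taking for $E$ the union of the images already constructed. The new maps $\alpha_n'$ are $\mathcal V$-close to the old ones, and $\tau\circ\alpha_n'\le2\tau\circ\alpha_n$.

Thus each $y\in\alpha_n'(I^n)$ is at distance at least $c\tau(y)$ from all earlier images, where $c=\eta\beta/2$. For $x\in V$, the ball $\mathbb B(x,c\tau(x)/4)$ therefore meets at most one image. So $V$ is an $\ell_2$-manifold. As $z$ was arbitrary and $\Sigma$ is contractible, $\Sigma$ is homeomorphic to $\ell_2$.

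(ii) By Lemmas 2.1 and 3.2, $\Sigma$ is a compact AR. Proposition 2.8 verifies (T1).

For the last assertion, apply (i) or (ii) to the constant map with value $M(z)$. □

**Theorem 3.4** *Let (VR) be contractive. Every neighborhood of $z\in\Sigma$ in $\Sigma$ has covering dimension at least $\dim M(z)$. If $\dim M(x)$ is bounded on $A$, then*
$$\dim\Sigma=\max_{z\in\Sigma}\dim M(z).$$

**Proof.** Let $O$ be an open neighborhood of $z$ in $\Sigma$. The sets $\{x\in O:\dim M(x)\ge m\}$ are open. If they are all nonempty, then $O$ contains cubes of every dimension by Proposition 2.8.

Otherwise let $m$ be the maximum of $\dim M$ on $O$; we may assume $m\ge1$. Lemma 2.6(ii), applied at a point attaining the maximum, gives $y\in O$ in the relative interior of the $m$-dimensional set $M(y)$. By excision, contractibility of $\Sigma$ and Proposition 3.1,
$$H_m(O,O\setminus\{y\})\cong\tilde H_{m-1}(S^{m-1})\ne0 .$$
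If $\dim O<m$, the identity of the ANR $O$ would be homotopic, with arbitrarily small tracks, to a map factoring through a polyhedron of dimension less than $m$. That would force this group to vanish. Hence $\dim O\ge m$.

For the upper bound, let $n=\max_{z\in\Sigma}\dim M(z)$ and $e=\dim\Sigma$, which is finite by Lemma 3.2. The case $n=0$ follows from Proposition 3.1. Suppose that $e>n\ge1$. We use integral Čech cohomology, and write $O_t(z)$ for the open ball of radius $t$ about $z$ in $\Sigma$.

By Lemma 2.2, the inclusion $\Sigma\setminus O_{C^2t}(z)\to\Sigma\setminus O_t(z)$ factors up to homotopy through a subset of $M(z)$. Subsets of $\mathbb R^n$ have no cohomology in degrees at least $n$, so the inclusion induces zero in degree $e-1$. Since $\Sigma$ is contractible and these balls are relatively compact, the map
$$H_c^e(O_t(z))\to H_c^e(O_{C^2t}(z))$$
is zero.

Let $O\subseteq\Sigma$ be open. Since $H_c^{e+1}$ vanishes on all open sets, the Mayer–Vietoris sequence shows that $H_c^e(O)$ is generated by the images of the groups $H_c^e(O_t(z))$ with $O_{C^2t}(z)\subseteq O$. Hence $H_c^e(O)=0$ for every $O$. But by Alexandroff's theorem [12, Chapter VIII], a locally compact separable metric space of finite dimension $e$ has an open subset with $H_c^e\ne0$. This contradiction completes the proof. □

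Because $m(k,n)$ is finite, Proposition 2.8 also gives a finite-dimensional result. We need two further facts.

(T3) Let $n\ge5$. A connected, locally compact, finite-dimensional ANR homology $n$-manifold is a manifold if it has a nonempty open subset that is a manifold and any two maps of $I^2$ into it can be approximated by maps with disjoint images (Edwards and Quinn [3, 19]).

(T4) For $n\ge5$, a contractible open $n$-manifold that is simply connected at infinity is homeomorphic to $\mathbb R^n$ [24].

**Theorem 3.5** *For each $k<1$ there is $n(k)$ such that, if (VR) is contractive with constant $k$ and all values of $M$ are affine subspaces of a finite dimension $n\ge n(k)$, then $\Sigma$ is homeomorphic to $\mathbb R^n$.*

**Proof.** Put $n(k)=\max\{5,m(k',2)\}$ and assume that $0\in\Sigma$. Fix $t_0>0$ and put $\varepsilon=(1-k)/2$. Define $\chi(t)=1$ for $t\le t_0$ and $\chi(t)=\max\{0,1-\varepsilon\log(t/t_0)\}$ otherwise. The map $x\mapsto\chi(\|x\|)x$ is $(1+\varepsilon)$-Lipschitz, so $M'(x)=M(\chi(\|x\|)x)$ is a $k'$-contraction.

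The set $Z_{M'}$ agrees with $\Sigma$ in $\mathbb B(0,t_0)$, and with $M(0)$ outside a large ball. It is a locally compact finite-dimensional AR by Lemma 3.2, and a homology $n$-manifold by Proposition 3.1. Proposition 2.8 and (T3) show that it is a manifold. As $t_0$ was arbitrary, $\Sigma$ is a manifold. Lemma 2.2 with $E=\{0\}$ gives a proper homotopy equivalence between $\Sigma$ and $M(0)$, so (T4) applies. □

**Example 3.6** Some uniformity of the values is needed for $\Sigma$ to resemble a convex set. For $0<k<1$ and $s_+=\max\{s,0\}$, define
$$M(s,t)=[-1,1]\times[-ks_+,ks_+]$$
on $\mathbb R^2$. Then $\Sigma$ is a triangle with a segment attached at a vertex. The restriction $k<1$ is also needed: for $M(x)=\{x\}$ the values are points, while $\Sigma=A$.

# 4 Stability

Let the data now depend on a parameter $\lambda$. Assume that all problems $(VR)^\lambda$ are contractive on the same set $A$ with the same constant $k$. Write $M^\lambda$ and $\Sigma^\lambda$ for the associated objects, fix $\lambda_0$, and put
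$$\omega(\lambda)=\sup_{x\in A}h(M^\lambda(x),M^{\lambda_0}(x)).$$

A map $p:W\to Z$ is a *$\mathcal V$-equivalence*, for an open cover $\mathcal V$ of $Z$, if it has a homotopy inverse such that every track of the two homotopies, viewed in $Z$, lies in a member of $\mathcal V$. We use the following results.

(T5) The product of a nonempty separable completely metrizable ANR with $\ell_2$ is an $\ell_2$-manifold [25].

(T6) A map between $\ell_2$-manifolds that is a $\mathcal V$-equivalence for every $\mathcal V$ is a uniform limit of homeomorphisms. If $Z$ is a compact metric $Q$-manifold and $\varepsilon>0$, then for some $\mathcal V$ every $\mathcal V$-equivalence from a compact $Q$-manifold to $Z$ is within $\varepsilon$ of a homeomorphism (Ferry [7]).

**Theorem 4.1** *Suppose that $(VR)^{\lambda_0}$ and $(VR)^\lambda$ satisfy the hypotheses of Theorem 3.3(i). For every $c>\omega(\lambda)/(1-k)$ there is a homeomorphism $\Phi:\Sigma^{\lambda_0}\to\Sigma^\lambda$ such that $\|\Phi(x)-x\|\le c$ for all $x\in\Sigma^{\lambda_0}$.*

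**Proof.** Join $F_0=M^{\lambda_0}$ to $F_1=M^\lambda$ by the maps $F_t$ of (2), and write $Z_t=Z_{F_t}$. Choose $v$ with $\omega(\lambda)/(1-k)<v<c$, and put $\varepsilon=(c-v)/3$. Lemma 2.1 gives retractions $r(t,\cdot):A\to Z_t$, jointly continuous, such that
$$\|r(t,x)-x\|\le v|t-s|\qquad(x\in Z_s).$$
The paths $\gamma:I\to A$ with $\gamma(t)\in Z_t$ for all $t$ form a retract of $C(I,A)$, and hence a separable complete AR. Let $W$ be the open subset defined by
$$\|\gamma(t)-\gamma(t')\|<v|t-t'|+\varepsilon\qquad(t,t'\in I),$$
and let $p_i:W\to Z_i$ be evaluation at $i=0,1$.

Fix the step $\vartheta=\varepsilon/(3v)$. For $x\in Z_s$, define a path $\Gamma_{s,x}$ on $[s,1]$ by $\Gamma_{s,x}(s)=x$ and
$$\Gamma_{s,x}(t)=r\big(t,\Gamma_{s,x}(s+j\vartheta)\big)\qquad\text{for }s+j\vartheta\le t\le s+(j+1)\vartheta .$$
This depends continuously on $(s,x,t)$, and
$$\|\Gamma_{s,x}(t)-x\|\le v(t-s),\qquad\|\Gamma_{s,x}(t)-\Gamma_{s,x}(t')\|\le v|t-t'|+2v\vartheta .$$
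Consequently $x\mapsto\Gamma_{0,x}$ is a section of $p_0$. Moreover, if $\gamma\in W$, the path which follows $\gamma$ up to time $s$ and then follows $\Gamma_{s,\gamma(s)}$ belongs to $W$. As $s$ decreases from $1$ to $0$, this deforms $W$ onto the section without changing $p_0$. Thus $p_0$ is a $\mathcal V$-equivalence for every $\mathcal V$. Reversing time proves the same for $p_1$.

By (T5), (T6) and Theorem 3.3, there are homeomorphisms $\Phi_i:W\times\ell_2\to Z_i$ with $\|\Phi_i(\gamma,u)-\gamma(i)\|\le\varepsilon$. The homeomorphism $\Phi=\Phi_1\Phi_0^{-1}$ moves points by at most $v+3\varepsilon=c$. □

The factor $1/(1-k)$ cannot be lowered. On $\mathbb R\times\ell_2$, the maps $M^\lambda(t,u)=\{kt+\lambda\}\times\ell_2$ have solution sets $\{\lambda/(1-k)\}\times\ell_2$.

**Theorem 4.2** *Suppose that all problems $(VR)^\lambda$ satisfy the hypotheses of Theorem 3.3(ii). For each $\varepsilon>0$ there is $\sigma>0$ such that, whenever $\omega(\lambda)<\sigma$, some homeomorphism $\Sigma^\lambda\to\Sigma^{\lambda_0}$ moves every point by at most $\varepsilon$.*

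**Proof.** Let $r_0$ and $r_1$ be the retractions onto $\Sigma^{\lambda_0}$ and $\Sigma^\lambda$. Each moves the points of the other set by at most $\kappa\omega(\lambda)$. By (1), the homotopies
$$r_0((1-t)x+tr_1(x))\ \text{ on }\Sigma^{\lambda_0},\qquad r_1((1-t)x+tr_0(x))\ \text{ on }\Sigma^\lambda$$
move points by at most $q\kappa\omega(\lambda)$. Hence, for any given open cover $\mathcal V$ of the compact set $\Sigma^{\lambda_0}$, the map $r_0|_{\Sigma^\lambda}$ is a $\mathcal V$-equivalence once $\omega(\lambda)$ is small. Both sets are Hilbert cubes, so (T6) applies. □

# 5 Particular cases

We now derive contractivity from assumptions on the data, for versions of the two models considered in [14]. In this section $A$ is separable and has finite diameter $D_A$.

## 5.1 Variational inclusion problems

Let $B$ and $Y$ be metric spaces, and give products the sum metric. Let $G$ be a closed convex subset of a normed space, and let $H$ be a set-valued map from $A\times B\times Y$ to that space, with nonempty values. Consider the problem

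(VIP) Find $\bar a\in S_1(\bar a)$ such that $H(\bar a,b,y)\subseteq G$ for all $b\in S_2(\bar a)$ and $y\in T(\bar a,b)$.

**Corollary 5.1** *Assume the following.*

(i) *$S_1$ has closed convex values, and $S_1,S_2,T,H$ are Lipschitz with constants $k_1,k_2,k_3,\ell$.*

(ii) *$H(ta+(1-t)a',b,y)\subseteq tH(a,b,y)+(1-t)H(a',b,y)$ for all $a,a',b,y$ and $t\in I$.*

(iii) *For some $\sigma>0$ and every $x\in A$, there is $a_x\in S_1(x)$ with $H(a_x,b,y)+\mathbb B(0,\sigma)\subseteq G$ for all $b\in S_2(x)$ and $y\in T(x,b)$.*

(iv) *$k_1+D_A\ell^*/\sigma<1$, where $\ell^*=\ell(k_1+k_2+k_3+k_2k_3)$.*

*If no value of $S_1$ is compact, then $\Sigma$ is homeomorphic to $\ell_2$. If all values of $S_1$ are compact and infinite-dimensional, then $\Sigma$ is homeomorphic to $Q$. If they all have the same finite dimension $n$, then $\dim\Sigma=n$.*

**Proof.** The set $M(x)$ is closed and convex. It contains a neighborhood of $a_x$ in $S_1(x)$, and hence a homothetic copy of $S_1(x)$. By Theorems 3.3 and 3.4, it remains to check that $M$ is a contraction.

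Let $a\in M(x)$ and $x'\in A$. Up to arbitrarily small errors, we can choose $a'\in S_1(x')$ with $\|a'-a\|\le k_1\|x-x'\|$, and then
$$H(a',b,y)\subseteq G+\mathbb B(0,\varepsilon),\qquad\varepsilon=\ell^*\|x-x'\|,$$
for all $b\in S_2(x')$ and $y\in T(x',b)$. By (ii) and (iii), the point $(\sigma a'+\varepsilon a_{x'})/(\sigma+\varepsilon)$ belongs to $M(x')$. It is within $D_A\varepsilon/\sigma$ of $a'$. Thus $M$ is Lipschitz with the constant in (iv). □

## 5.2 Quasi-equilibrium problems

Let $S:A\rightrightarrows A$ be $k_1$-Lipschitz with nonempty closed convex values. Let $f:A\times A\to\mathbb R$ be $\ell$-Lipschitz and convex in its first variable. For $\varepsilon>0$ consider

$(\mathrm{QEP})_\varepsilon$ Find $\bar a\in S(\bar a)$ such that $f(\bar a,b)\le\varepsilon$ for all $b\in S(\bar a)$.

**Corollary 5.2** *Suppose that for every $x\in A$ some $a_x\in S(x)$ satisfies $f(a_x,b)\le0$ for all $b\in S(x)$, and that $k_1(1+2D_A\ell/\varepsilon)<1$. Then the conclusions of Corollary 5.1 hold for $(\mathrm{QEP})_\varepsilon$, with $S$ in place of $S_1$.*

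**Proof.** Take $S_1=S_2=S$, a one-point space $Y$, $H(a,b,y)=(-\infty,f(a,b)]$, $G=(-\infty,\varepsilon]$ and $\sigma=\varepsilon$. □

# 6 Final remark

Suppose that all values of $M$ are compact and have the same finite dimension $n$. We have shown that $\Sigma$ is an $n$-dimensional compact AR, and that the complement of each of its points has the homotopy type of the complement of a point in an $n$-ball. We do not know whether $\Sigma$ must be an $n$-ball. Nor do we know whether the restriction $n\ge n(k)$ in Theorem 3.5 can be removed. Our method needs a supply of separated directions that depends on $k$, and the compactness argument in Lemma 2.5 gives no explicit bound on that supply.
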